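# The Cost of Strong Completeness in Semantic Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semantic embedding states a problem as a set of sentences about a semilattice. It is strongly complete when every non-redundant atom of its freest model is an atom of some solution model. Martin-Maroto and de Polavieja gave a cheap general recipe for making embeddings tight, and they reached strong completeness in small examples by adding sentences. We show that strong completeness can be exponentially expensive. We give a problem with a concise, complete, explicit and tight embedding of polynomial size, for which every strongly complete embedding with the same interpretation and a scope sentence of bounded depth has size $2^{n^{\Omega(1)}}$, whatever auxiliary constants it uses. We also show that, for infinitely many board sizes, every extension of their second N-Queens embedding or of their Sudoku embedding has size $2^{n^{\Omega(1)}}$ or has that many non-redundant atoms outside all solution models. Both bounds are unconditional. In the other direction, suppose a solvable problem is given by a scope sentence and forbidden sets of pieces, and no piece is common to all its solutions. We construct for it, in polynomial time, a strongly complete embedding whose non-redundant atoms are one atom per solution and a polynomial list known in advance.

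## 1 Introduction

In Algebraic Machine Learning a problem is written as a set $R$ of atomic and negated atomic sentences, and its solutions are sought among the atoms of the freest semilattice model of $R$. Martin-Maroto and de Polavieja [1] identified two properties that relate these atoms to the solutions. In a *tight* embedding, the freest model of each solution is assembled from non-redundant atoms of the freest model of $R$. In a *strongly complete* embedding, each of those atoms belongs to some solution model. Together they say that the search space contains everything that is needed and nothing else.

Tightness costs little: one extra constant and one extra sentence per member of the separator set [1, Theorem 22]. For strong completeness, [1] proceeds case by case. Its vertical bar embedding by examples is complete but not strongly complete, and 18 more sentences close the gap. Similar repairs are made for $4\times4$ and $5\times5$ queens and for $4\times4$ Sudoku, after which each large atom corresponds to one solution. It is natural to ask whether there is a general recipe behind these repairs. We prove three results.

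**There is no cheap general recipe.** The route problem of section 3 has a polynomial-size embedding that is concise, complete, explicit and tight. Every strongly complete embedding of it, with the same interpretation and a scope sentence of bounded depth, has size $2^{n^{\Omega(1)}}$ (theorems 7 and 8). The small embedding only has to check a proposed solution. We show that strong completeness forces a single duple to decide, for a family of NP-hard instances, whether a solution exists.

**The repairs for queens and Sudoku do not scale.** For infinitely many board sizes, no extension of subexponential size removes the unwanted atoms, or even reduces them to a subexponential number (theorem 9).

**One atom per solution is nevertheless attainable.** For problems given by forbidden sets, under the assumptions stated in the abstract, a different embedding has all five properties and exactly one atom per solution beyond a known list (theorem 10).

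The first result needs some restriction on the scope sentence, because otherwise the whole problem could be placed in that sentence and $R$ left empty. The scope sentences of [1] have depth at most three. We prove nothing about scope sentences of unbounded depth in theorem 8, and we do not optimize any exponent.

Monotone circuit lower bounds were applied to propositional encodings by Bessiere, Katsirelos, Narodytska and Walsh [3], and theorem 9 follows their method. That method needs a hard function that the encoding is required to compute. The route problem supplies none, and the main work in theorem 8 is to extract one from strong completeness. The choice of one coordinate from each of many groups in that proof is borrowed from lifting arguments [4]. Analogous distinctions between conditions on the original variables and conditions on all variables occur for propagation complete encodings [5, 6] and for hidden vertices of extended formulations [7]. Khardon [8] posed the problem of listing the characteristic models of a Horn formula, which correspond to non-redundant atoms, and Babin [9] proved that recognizing a complete list is coNP-complete. The construction of theorem 10 also implies that hardness result, which we do not claim as new.

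Section 2 gives the definitions. Sections 3, 4 and 5 describe the three problems. Section 6 collects the known results we use, and section 7 contains the theorems.

## 2 Definitions

We use the terminology of [1, 2]. A term is identified with the non-empty set of its constants, and an atom with its upper constant segment. A set $X\subseteq C$ is *closed* under a set $R^+$ of positive duples if $b\subseteq X$ implies $a\subseteq X$ for every $(a\le b)\in R^+$. The least closed superset of $X$ is $\mathrm{cl}(X)$.

**Definition 2.1.** A *piece problem* has a finite set $P$ of pieces, interpretation constants $Q=P\cup\{B\}$ and separator set $\{p\le B: p\in P\}$. Its solutions are subsets of $P$. A set $T\subseteq P$ also stands for the duples $\{p\le B:p\in T\}$. A model *displays* $T$ if $T$ is exactly the set of pieces below $B$.

**Definition 2.2.** An *embedding* of a piece problem consists of constants $C\supseteq Q$, a set $R=R^+\cup R^-$ of duples over $C$, and a scope sentence $\Xi$, which is a Boolean combination of the sentences $p\le B$. Every solution must satisfy $\Xi$ and be displayed by a model of $R$. Every model of $R\wedge\Xi$ must display a solution.

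The *size* of the embedding is $|C|$ plus the total length of $R$ and $\Xi$. The *depth* of $\Xi$ is the nesting depth of its conjunctions and disjunctions, which may have any number of arguments. Negations are applied only to atomic sentences.

The freest model of a solution $S$ is $F_S=F_C(R^+\cup S)$.

**Definition 2.3.** An embedding is

- *concise* if every positive duple over $Q$ that holds in $F_S$ follows from $S$ alone;
- *complete* if every positive duple over $Q$ that follows from each solution follows from $R$;
- *tight* if the non-redundant atoms of every $F_S$ are non-redundant in $F_C(R^+)$;
- *strongly complete* if every positive duple over $C$ that holds in every $F_S$ holds in $F_C(R^+)$.

A *stray atom* is a non-redundant atom of $F_C(R^+)$ that is an atom of no $F_S$.

Strong completeness is equivalent to the absence of stray atoms (theorem 1). This is the condition $\cup_SF_S=F_C(R^+)$ of Theorem 19 and of the examples in [1]. The definition printed there does not mention $R$ in its premise; we follow the theorem and the examples. *Explicit* embeddings are a special kind of tight embeddings, and we use them only through theorem 2.

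### 2.1 Marks and simulations

The queens and Sudoku embeddings of [1] have constants that come in *opposite pairs*. For queens these are $Q_{ij}$ and $E_{ij}$, a queen and an empty square. For Sudoku they are $N_{dij}$ and $W_{dij}$, the presence and the absence of digit $d$ in a cell. We call all of them *marks*. A solution $S$ determines a set $S^*$ of marks, one from each pair.

**Definition 2.4.** A formula in conjunctive normal form (CNF) is *thin* if each variable occurs at most three times, and at most twice with the same sign. Its *length* is the number of variables plus the number of occurrences.

**Definition 2.5.** A board *simulates* a CNF $\Psi$ if there are a set $T_0$ of marks and, for each variable $x$, an opposite pair of marks standing for $x=1$ and $x=0$, with the following property. The assignments read from the solutions $S$ with $T_0\subseteq S^*$ are exactly the satisfying assignments of $\Psi$.

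To build simulations we view $\Psi$ as a system of *groups* of *options*. A variable is a group whose options are its two values. A clause is a group with one option for each occurrence of a literal in it. An occurrence *conflicts* with the value that falsifies it. The satisfying assignments are those obtained by choosing one option per group without conflicts.

## 3 The Route Problem

Consider a directed acyclic graph with a source, a sink, and a literal written on each arc. We must block some arcs so that no two arcs left open carry opposite literals, while an open path from source to sink remains. The pieces are the arcs, and a solution is the set of *blocked* arcs. This is a form of the classical problem of paths avoiding forbidden pairs [10].

For $n\ge2$ we use the following graph. It has layers $0,\dots,n$ of *stations*. Layer $0$ is the source, layer $n$ is the sink, and each inner layer has $n$ stations. There are $n^2$ *shared variables*, divided into $n$ groups of $n$.

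For stations $u,v$ in consecutive layers and each literal $\ell$ of a shared variable there is a *link* $(u,v,\ell)$. The link has its own *private variables* $y_1,\dots,y_n$ and its own nodes: $(0,0)$, and $(j,b)$ for $0<j<n$ and $b\in\{0,1\}$. We also write $(n,0)$ for $v$. Its arcs are:

- an *entry arc* from $u$ to $(0,0)$, labelled $\ell$;
- a *ladder arc* from $(j-1,b)$ to $(j,b\oplus\beta)$, labelled $y_j=\beta$, whenever both nodes exist.

Under an assignment of all variables, a link can be traversed along true labels exactly when $\ell$ is true and the private string has even parity. There are at most $2n^5$ links.

<u>Embedding</u>: The scope sentence is the conjunction of $(p\le B)\vee(p'\le B)$ over the pairs of arcs with opposite labels. Introduce a constant $d_v$ for each node other than the source, meaning that $v$ is unreachable. Introduce a constant $e_p$ for each arc, meaning that $p$ is unusable. For an arc $p$ leaving a node $u$, and for a node $v$, use

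$$e_p\le p,\qquad e_p\le d_u,\qquad d_v\le\odot\{e_p: p\text{ enters }v\},$$

omitting the second duple when $u$ is the source. The only negative duple is $d_{\rm sink}\not\le B$. Finally, add the context duples $p\le B\odot g_p$.

Theorem 7 shows that this embedding is concise, complete, explicit and tight. Theorem 8 shows that no embedding of comparable size, with a scope sentence of bounded depth, is strongly complete.

## 4 The N-Queen Completion Problem

We need three features of the second queens embedding of [1]. In the presence of $B$:

- a queen implies that every square it attacks is empty;
- a row in which all squares but one are empty implies a queen on the remaining square;
- the negative duples $Q_{ij}\odot E_{ij}\not\le B$ forbid opposite marks.

Suppose a closed set contains $B$, $Q_{ij}$ and $E_{ij}$. It contains every $E$ of row $i$, hence every $Q$ of row $i$, hence every $E$ of the board, hence every $Q$. Therefore:

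$$\text{a closed set that contains } B \text{ and an opposite pair contains all marks.}\tag{1}$$

Queens completion is NP-complete [11]. We need the following form of its hardness, in which empty squares may be prescribed.

**Lemma 4.1.** For large $n$ coprime to $6$, the $n\times n$ queens board simulates every thin CNF of length $M\le n^{1/5}$.

*Proof.* Number rows and columns from $0$ and start from the classical configuration $(x,\,2x \bmod n)$. Its queens are $(i,2i)$ for $0\le i<n/2$ and $(n-a,n-2a)$ for $0<a<n/2$. Their coordinate sums are $3i$ and $2n-3a$. Their differences, column minus row, are $i$ and $-a$. So the configuration is a solution. It leaves free every diagonal whose sum is congruent to $n$ modulo $3$, and every diagonal whose difference exceeds $n/2$ in absolute value.

Represent an option by a pair $(i,a)$ of multiples of $3$ in the interval $(0,n/6)$. Choosing it moves the queens of rows $i$ and $n-a$ to the squares $(i,n-2a)$ and $(n-a,2i)$. These squares have sums $n+(i-2a)$ and $n+(2i-a)$, and differences $n-(i+2a)$ and $-n+(2i+a)$. All four diagonals are free.

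Suppose that all options have different $a$, and that two options have the same $i$ exactly when they are in the same group. Let $T_0$ declare empty every square except the squares of the options and the starting squares outside the rows $i$ of the groups.

In a solution containing $T_0$, the queen of a group row $i$ stands on some $(i,n-2a)$. This forces the queen of row $n-a$ onto $(n-a,2i)$. Column $2i$ is then occupied, so the rows of the other options of the group keep their starting queens. Thus the solutions containing $T_0$ are the choices of one option per group in which no two new squares share a diagonal.

It remains to arrange that diagonals are shared exactly at conflicts. Give a variable $x$ three indeterminates and the options $(i_x,a_x)$ and $(i_x,a'_x)$. If one of its values has two conflicts, let that value be the first option. Assign the occurrences of $x$ to different *ports* of the options they conflict with:

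$$\pi=i_x+2a_x\ \text{ or }\ \pi=2i_x+a_x\quad\text{for the first},\qquad \pi=i_x+2a'_x\quad\text{for the second}.$$

Give each clause an indeterminate $c$. An occurrence in it with port $\pi$ becomes the option $(c,\pi-2c)$ if $\pi=2i_x+a_x$, and the option $(c,(\pi-c)/2)$ otherwise. This creates the intended shared diagonal.

For such an option, each of the forms $a$, $i+2a$, $2i+a$, $i-2a$, $2i-a$, except the one made equal to $\pi$, is $\alpha c+\beta\pi$ with $\alpha,\beta\ne0$. Its two sums are different forms. Distinct ports are not proportional. Hence every unwanted coincidence, between rows or between diagonals, is the vanishing of a non-zero linear form. There are $O(M^2)$ such forms.

Let $\lambda$ be a multiple of $3$ nearest to $n/12$. Give each indeterminate the value $\lambda+6\tau$, with the integers $\tau$ independent and uniform between $1$ and a sufficiently large constant times $M^2$. With positive probability none of these forms vanishes. Every $i$ and $a$ is then a multiple of $3$ within $O(M^2)$ of $\lambda$, so it lies in $(0,n/6)$.

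For $x=1$ and $x=0$, use the marks $Q$ and $E$ of one square of the option $x=1$. ∎

## 5 Sudoku

We take the Sudoku embedding of [1] for an $n\times n$ grid and write $B$ for its grid constant. In the presence of $B$:

- a digit in a cell implies the absence of the other digits from that cell;
- a digit in a cell implies its own absence from the rest of its row, column and subgrid;
- the absence of all digits but one from a cell implies the remaining digit;
- negative duples forbid opposite marks.

An opposite pair in a cell yields all marks $W$ of that cell, and so all its marks $N$. This yields all marks $W$ in its row and column, and the argument repeats. So property (1) holds here too.

Generalized Sudoku is NP-complete [12]. The following lemma is the analogue of lemma 4.1.

**Lemma 5.1.** For large $n=4^k$, the $n\times n$ Sudoku grid simulates every thin CNF of length $M\le n^{1/5}$.

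*Proof.* Let $V=\mathbb F_2^k$. Index the cells by $u\in V^4$, with row $(u_1,u_3)$, column $(u_4,u_2)$ and subgrid $(u_1,u_4)$. The *starting digits* $(u_1+u_2,\,u_3+u_4)$ form a solution.

For $0\ne t\in V$, a *swap* consists of the four cells obtained from a cell by adding $t$ to any subset of the coordinates $\{1,2\}$. It *offers* each of them its starting digit plus $(t,0)$. Swaps in the coordinates $\{3,4\}$ are defined in the same way, with $(0,t)$. In a swap, each cell $w$ has a row mate $w^r$ and a column mate $w^c$, and one of these lies in the subgrid of $w$. The digit offered to $w$ is the starting digit of both mates. Hence performing any set of disjoint swaps gives a solution.

Represent each option by a swap in the coordinates $\{1,2\}$, described by five indeterminates of its own. Represent each group and each conflict by a *terminal* cell with four indeterminates of its own.

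An option belongs to one group and has at most two conflicts. Join it to each of the corresponding terminals by a *wire*, starting each wire at a different cell of the option. The wire from a cell $u$ to a terminal $v$ passes through

$$A_j=(v_1,\dots,v_j,u_{j+1},\dots,u_4),\qquad j=0,\dots,4.$$

Its $j$-th swap is the one with $t=u_j+v_j$ that contains $A_{j-1}$ and $A_j$. The other two cells of that swap are *private*.

The cells of one wire are different tuples of linear forms. Each of them except $A_0$ and $A_4$ involves indeterminates of both the option and the terminal. So all cells that we have not identified are formally different, and every $t$ is a non-zero form. For random values of the indeterminates, each of these $O(M^2)$ conditions fails with probability at most $n^{-1/2}$. Fix values for which none fails. Different swaps through a cell then offer it different digits.

Call the cells $A_0,\dots,A_3$ of all wires, and the terminals of groups, *forced*. Let $T_0$ consist of the marks $W$ that leave in each cell only the digits offered by our swaps, together with the starting digit if the cell is not forced.

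Take a solution containing $T_0$. Let $\chi(\sigma,w)$ be $1$ if $w$ holds the digit offered by the swap $\sigma$, and $0$ otherwise. The starting digit of $w$ occurs exactly once in its row and once in its column. Therefore

$$\sum_{\sigma\ni w}\chi(\sigma,w)=\sum_{\sigma\ni w}\chi(\sigma,w^r)=\sum_{\sigma\ni w}\chi(\sigma,w^c),$$

where the mates are taken in $\sigma$.

At a private cell these equations make $\chi(\sigma,\cdot)$ agree on three cells of $\sigma$, so two private cells make it constant. Thus each wire swap is performed entirely or not at all. Subtracting the wire swaps from the equations gives the same conclusion for the option swaps. The solutions containing $T_0$ are therefore the sets of disjoint swaps, among ours, that cover all forced cells.

Along a wire, performed and unperformed swaps alternate. So the wire covers its terminal exactly when its option is performed. Group terminals are covered exactly once and conflict terminals at most once, which is the required system of choices.

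For $x=1$ and $x=0$, use the marks $N$ and $W$ of a digit offered by the option $x=1$. ∎

## 6 Prerequisites

**Theorem 1.** Consider an embedding of size $L$ of a piece problem.

i) $F_C(R^+)\models a\le b$ if and only if $a\subseteq\mathrm{cl}(b)$. A set of duples has a model if and only if the freest model of its positive part is one.

ii) The atoms of $F_C(R^+)$ are the complements of the closed sets other than $C$. An atom is non-redundant if and only if, for some constant $c$, it is minimal among the atoms containing $c$.

iii) For $T\subseteq P$, the closure of $b$ under $R^+\cup T$ is $\mathrm{cl}(b\cup T)$ if $B\in\mathrm{cl}(b)$, and is $\mathrm{cl}(b)$ otherwise. An atom of $F_C(R^+)$ is an atom of $F_S$ if and only if it contains $B$ or is disjoint from $S$.

iv) The embedding is strongly complete if and only if it has no stray atoms.

v) For fixed $a$ and $b$, the condition $a\subseteq\mathrm{cl}(b\cup T)$, as a function of $T\subseteq C$, has a monotone circuit with $O(L^2)$ gates.

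*Proof.* Parts (i) and (ii) restate the description of freest models and redundancy in [2] in terms of closed sets. Part (iii) follows because the duples of $T$ only require that a closed set containing $B$ contain $T$.

For (iv), a duple that fails in $F_C(R^+)$ is discriminated by a non-redundant atom. If that atom is not stray, the duple fails in some $F_S$. Conversely, let $X$ be the complement of a stray atom. It is a maximal closed set omitting some $c$, and it is not closed under any solution $S$. So $c\le X$ holds in every $F_S$ and fails in $F_C(R^+)$.

For (v), the closure is reached after $|C|$ rounds of applying all duples, and a round takes $O(L)$ gates. ∎

**Theorem 2** ([1, Theorem 22]). Adding a new constant $g_p$ and the duple $p\le B\odot g_p$ for every piece $p$ gives an explicit and tight embedding of the same problem. It preserves conciseness and completeness.

A family $\mathcal A\subseteq\{0,1\}^J$ *shatters* $I\subseteq J$ if every assignment to $I$ extends to a member of $\mathcal A$.

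**Theorem 3** (Pajor's form of the Sauer–Shelah lemma [13]). The family $\mathcal A$ shatters at least $|\mathcal A|$ subsets of $J$.

**Theorem 4** (Håstad [14]). For every $d$ there is $\delta>0$ such that the following holds for large $n$. Take an unbounded fan-in circuit of conjunctions and disjunctions of literals in $n$ variables, of depth $d$ and size at most $2^{n^\delta}$. Its acceptance probabilities on a uniform even string and on a uniform odd string differ by at most $2^{-n^\delta}$.

**Theorem 5** (Alon and Boppana [15], strengthening Razborov [16]). For every large $m$ there is $k\le m$ such that a monotone circuit deciding whether a graph on $m$ vertices has a $k$-clique needs at least $2^{m^{1/4}}$ gates.

Exchanging conjunctions and disjunctions turns a monotone circuit for $f$ into one of the same size for $x\mapsto\neg f(\neg x)$. We call it the *dual* circuit.

We also use the usual *clique clauses*, in variables $x_{iu}$ for $1\le i\le k$ and vertices $u$:

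$$\vee_u\,x_{iu}\quad\text{for each }i,\qquad\qquad \neg x_{iu}\vee\neg x_{jv}\quad\text{for }i<j\text{ and all }u,v.\tag{2}$$

A graph has a $k$-clique if and only if (2) is satisfiable after waiving the clauses of the second kind for which $uv$ is an edge. There are at most $m^4$ clauses.

## 7 Theorems

Fix an embedding of size $L$ of a piece problem that has a solution. A *test* is a duple $(a,b)$ of one of two kinds:

- a negative duple $a\not\le b$ of $R$ with $B\in\mathrm{cl}(b)$;
- the duple $(p,B)$, for a piece $p$.

There are at most $L$ tests. The *function* of a test is $f(T)=1$ if $a\subseteq\mathrm{cl}(b\cup T)$, and $f(T)=0$ otherwise. The test *catches* $T$ if $f(T)=1$ and, for the second kind, $p\notin T$.

**Theorem 6.**

i) No test catches a solution. Every set that satisfies $\Xi$ and is not a solution is caught by some test.

ii) Suppose the embedding is strongly complete and $f$ is the function of a test. If $f(T\cup S)=1$ for every solution $S$, then $f(T)=1$.

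*Proof.* (i) A model of $R$ displaying $T$ exists if and only if $F_C(R^+\cup T)$ is one. The set $R$ has a model, so by theorem 1(iii) the negative duples with $B\notin\mathrm{cl}(b)$ hold in $F_C(R^+\cup T)$. Hence a model displaying $T$ exists exactly when no test catches $T$. Both claims now follow from definition 2.2.

(ii) By theorem 1(iii), $f(T\cup S)=1$ says that the duple with left side $a$ and right side $b\cup T$ holds in $F_S$. If this is so for every $S$, strong completeness makes the duple hold in $F_C(R^+)$. ∎

**Theorem 7.** The embedding of section 3 is a concise, complete, explicit and tight embedding of the route problem. Its size is polynomial in $n$ and its scope sentence has depth two.

*Proof.* By theorem 2 we may ignore the context duples. Induction along the graph shows that $d_v\in\mathrm{cl}(\{B\}\cup T)$ exactly when $v$ is unreachable after blocking $T$. No positive duple has a constant of $Q$ on its left side. So $T$ is displayed by a model of $R$ exactly when an open path from source to sink remains, and we have an embedding. The same observation shows that it is concise.

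Every arc $p$ is open in some solution: leave open only $p$ and a path through other links whose labels are compatible with each other and with that of $p$. Therefore only trivial duples over $Q$ follow from every solution, and the embedding is complete. ∎

**Theorem 8.** For every $d$ there is $c>0$ such that, for large $n$, every strongly complete embedding of the route problem with a scope sentence of depth at most $d$ has size greater than $2^{n^c}$.

*Proof.* Let $\delta$ be as in theorem 4, and fix $0<c<\min(\delta,1/16)$. Suppose that such an embedding has size $L\le2^{n^c}$. We show that one of its tests decides satisfiability.

*Step 1: many non-solutions satisfy the scope sentence.* Let $J$ consist of the inner stations and the shared variables. It is divided into $2n-1$ groups of size $n$, namely the inner layers and the groups of variables. Extend each $\zeta\in\{0,1\}^J$ by giving the source the value $1$ and the sink the value $0$. Say that $\zeta$ *cuts* the link $(u,v,\ell)$ if $\zeta(u)=1$, $\zeta(v)=0$ and $\ell$ is true under $\zeta$.

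For each link choose, uniformly and independently, an even string and an odd string. Given $\zeta$, assign the shared variables according to $\zeta$. Give the private variables of each cut link its odd string, and those of every other link its even string. Let $T(\zeta)$ be the set of arcs whose labels are false.

The set $T(\zeta)$ is not a solution. Indeed, any path from source to sink uses a link from a station of value $1$ to a station of value $0$, and that link has a false entry label or an odd string. If instead every link receives its even string, the arcs with false labels do form a solution, and so they satisfy $\Xi$.

Fix $\zeta$ and pass from the second assignment to the first one link at a time. When all other strings are fixed, each sentence $p\le B$ is a constant or a literal in the $n$ private variables of the current link. So theorem 4 applies to $\Xi$ at every step, and

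$$\Pr[\,T(\zeta)\text{ satisfies }\Xi\,]\ \ge\ 1-2n^5\,2^{-n^\delta}\ \ge\ 1/2 .$$

By averaging, we can fix all the strings so that $T(\zeta)$ satisfies $\Xi$ for at least half of the $\zeta$.

*Step 2: one test catches a rich family.* By theorem 6(i), a single test catches $T(\zeta)$ for all $\zeta$ in a family $\mathcal A$ with $|\mathcal A|\ge2^{|J|}/(2L)$. Let $f$ be its function.

If the test is of the first kind, put $D=\emptyset$. If it is $(p,B)$, put $D=\{p\}$ and exclude one element of $J$, as follows. When $p$ is an entry arc, exclude the variable of its label. When $p$ is a ladder arc, exclude an inner station at an end of its link. In all cases $D\cap T(\zeta)=\emptyset$ for $\zeta\in\mathcal A$.

The fraction of subsets of $J$ that miss all non-excluded elements of some group is at most $2n\,2^{-(n-1)}$, which is less than $1/(2L)$. By theorem 3, $\mathcal A$ shatters a set containing a non-excluded element of every group. Hence it shatters a set

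$$\{v_1,\dots,v_{n-1},\,x_1,\dots,x_n\}$$

of non-excluded elements, where $v_i$ is a station of layer $i$ and the $x_j$ are shared variables. Let $v_0$ be the source and $v_n$ the sink.

*Step 3: the test decides satisfiability.* Let $\Phi$ be a CNF with $n$ clauses in $x_1,\dots,x_n$. Let $r(i,\ell)$ be the path through the link $(v_{i-1},v_i,\ell)$ that consists of its entry arc and the ladder arcs spelling its even string. Put

$$Z_\Phi=D\ \cup\bigcup_{i}\ \bigcup_{\ell\text{ in clause }i}r(i,\ell),\qquad\qquad T_\Phi=P- Z_\Phi .$$

We claim that $f(T_\Phi)=1$ if and only if $\Phi$ is unsatisfiable.

Suppose an assignment satisfies $\Phi$, and choose a true literal $\ell_i$ in each clause $i$. The set $Z=D\cup\bigcup_i r(i,\ell_i)$ contains a path from source to sink. The labels on this path are compatible. By the exclusion in step 2, the label of an arc in $D$ is on a variable that the path does not use. So $S=P-Z$ is a solution disjoint from $D$. The test does not catch $S$, so $f(S)=0$. Since $T_\Phi\subseteq S$, we get $f(T_\Phi)=0$.

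Now suppose $\Phi$ is unsatisfiable, and let $S$ be *any* solution. The arcs left open by $S$ have compatible labels. Choose values for $x_1,\dots,x_n$ that make true all those labels that mention these variables. These values falsify some clause $i$ of $\Phi$. By shattering, some $\zeta\in\mathcal A$ has these values and satisfies $\zeta(v_j)=1$ exactly for $j<i$.

A link $(v_{j-1},v_j,\ell)$ is cut by $\zeta$ only if $j=i$ and $\ell$ is true, and then $\ell$ is not in clause $i$. So none of the links whose paths make up $Z_\Phi$ is cut. It follows that every arc of $Z_\Phi$ left open by $S$ lies outside $T(\zeta)$:

- the ladder arcs of these paths do, because their links receive their even strings;
- the entry arcs do, by the choice of values;
- an arc in $D$ does, by step 2.

Equivalently, $T(\zeta)\subseteq T_\Phi\cup S$. Since $f(T(\zeta))=1$ and $f$ is monotone, $f(T_\Phi\cup S)=1$. This holds for every solution $S$, so theorem 6(ii) gives $f(T_\Phi)=1$. The claim is proved.

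*Step 4: the contradiction.* Let $m=\lfloor n^{1/4}\rfloor$ and take $k$ from theorem 5. Given a graph on $m$ vertices, let $\Phi$ consist of the clauses (2), with one extra variable $w$ added as a positive literal to each waived clause. Pad it to $n$ clauses with copies of the clause $w$. This formula has at most $n$ variables, and it is satisfiable exactly when the graph has a $k$-clique.

Whether an arc belongs to $Z_\Phi$ is either constant or equal to one edge variable of the graph. So the dual of the circuit for $f$ given by theorem 1(v) is a monotone circuit for $k$-clique with $O(L^2)$ gates. Since $c<1/16$, this contradicts theorem 5. ∎

The next theorem needs no restriction on the scope sentence.

**Theorem 9.** There is $c>0$ such that the following holds for large $n$. Let $R$ be either

- the second queens embedding of [1] for the empty $n\times n$ board, with $n$ coprime to $6$; or
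- the Sudoku embedding of [1] for the empty $n\times n$ grid, with $n$ a power of $4$.

Every embedding $R'\supseteq R$ of the same problem, with any additional constants, has size at least $2^{n^c}$ or has at least $2^{n^c}$ stray atoms.

*Proof.* Let $R'$ have size $L$, and take closures with respect to its positive part. For a set $T$ of marks, let $f(T)=1$ if $\mathrm{cl}(\{B\}\cup T)$ contains all marks, and $f(T)=0$ otherwise.

For a solution $S$, the set $\mathrm{cl}(\{B\}\cup S)$ contains $S^*$. It contains no opposite pair, because $F_S$ satisfies the negative duples of $R$. So $f(T)=0$ whenever $T\subseteq S^*$.

Suppose $f(T)=0$ but $T$ is contained in no $S^*$. Extend $\{B\}\cup T$ to a maximal closed set $X$ omitting some fixed mark. By (1), $X$ contains no opposite pair. If $X$ contained a solution $S$, its marks would be exactly $S^*$, giving $T\subseteq S^*$. So by theorem 1 the complement of $X$ is a stray atom. We say that such an atom *covers* the sets of marks contained in $X$.

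Let $M=\lfloor n^{1/5}\rfloor$ and $m=\lfloor n^{1/25}\rfloor$, and take $k$ from theorem 5. Introduce a variable $h_{uv}$ for each pair of distinct vertices. Add the literal $\neg h_{uv}$ to the corresponding clauses of the second kind in (2).

Make this formula thin in the standard way [17], by replacing each variable with copies joined in a cycle of implications. We keep the name $h_{uv}$ for one of the copies. Add $\lfloor M/2\rfloor$ *idle* variables that occur in no clause. The resulting formula has length $O(m^4)+M/2\le M$, so the board simulates it by lemma 4.1 or 5.1.

For an assignment $\sigma$ of the idle variables, let $T_\sigma$ be $T_0$ together with the marks of $\sigma$. The union of two different sets $T_\sigma$ contains an opposite pair, so a stray atom covers at most one of them. If there are fewer than $2^{\lfloor M/2\rfloor}$ stray atoms, we can fix a $T_\sigma$ that is not covered.

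For every $T\supseteq T_\sigma$ we then have $f(T)=0$ if and only if $T$ is contained in some $S^*$. For a set $H$ of vertex pairs, let $T$ consist of $T_\sigma$ and the marks for $h_{uv}=1$ with $uv\in H$. Then $f(T)=0$ exactly when the complement of $H$ has a $k$-clique.

The dual of the circuit for $f$ therefore computes $k$-clique with $O(L^2)$ gates. By theorem 5, any $c<1/100$ works. ∎

The last theorem shows that the obstacle in theorem 9 comes from those particular embeddings.

**Theorem 10.** Suppose the solutions of a piece problem are the sets that satisfy $\Xi$ and contain no member of a list $\mathcal N$ of non-empty sets of pieces. Suppose there is a solution and no piece belongs to all solutions. Let a circuit of fan-in at most two, with $k$ wires including one input wire per piece, recognize the solutions. From these data one can compute in polynomial time an embedding with scope sentence $\Xi$ such that:

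i) it is concise, complete, strongly complete, explicit and tight;

ii) the non-redundant atoms of its freest model are $O(k^3)$ atoms listed in advance, and exactly one further atom for each solution $S$, whose restriction to $Q$ is $P-S$.

*Proof.* Introduce constants $[j,0]$ and $[j,1]$ for each wire $j=1,\dots,k$. Let $j_p$ be the input wire of the piece $p$. The following $O(k)$ sets are *errors*:

- $\{[j,0],[j,1]\}$, for each wire;
- for each gate, the constants of each incorrect combination of input and output values;
- $\{[j,0]\}$, for the output wire $j$;
- $\{p,[j_p,0]\}$, for each piece.

For each error $\kappa$ introduce *chain constants* $w_{\kappa,0},\dots,w_{\kappa,k}$, where all the $w_{\kappa,k}$ are a single constant $z$. The positive duples are

$$w_{\kappa,0}\le\kappa\odot B,\qquad w_{\kappa,j}\le w_{\kappa,j-1}\odot[j,\beta]\quad(1\le j\le k,\ \beta=0,1),\qquad p\le B\odot g_p .$$

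The negative duples are $z\not\le B$ and $N\not\le B$ for $N\in\mathcal N$.

Every positive duple has a constant outside $Q$ on its right side, so all subsets of $Q$ are closed. Hence we have a concise embedding. It is complete because no piece is in all solutions, and it is explicit and tight by theorem 2.

A non-empty set $U$ is an atom exactly when it meets the right side of every positive duple whose left side it meets. We list the minimal atoms containing each constant.

For $B$, $g_p$ and $[j,\beta]$ they are the singletons. For $p$ they are $\{p,B\}$ and $\{p,g_p\}$.

An atom containing $w_{\kappa,j}$, with $j\ge1$, contains $w_{\kappa,j-1}$ or both constants of wire $j$. So for $j<k$ the minimal atoms containing $w_{\kappa,j}$ are

$$\{w_{\kappa,i},\dots,w_{\kappa,j},[i,0],[i,1]\}\quad(1\le i\le j)\qquad\text{and}\qquad\{w_{\kappa,0},\dots,w_{\kappa,j}\}\cup A,$$

where $A$ is $\{B\}$, a single wire constant of $\kappa$, or $\{p,g_p\}$ for a piece $p\in\kappa$. This gives $O(k^3)$ atoms.

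Let $U$ be an atom containing $z$. There are three cases.

(a) $U$ contains both constants of some wire. If $i$ is the last such wire, then $U$ contains $[i,0]$, $[i,1]$ and every $w_{\kappa,j}$ with $j\ge i$.

(b) $U$ contains both constants of no wire, and $B\in U$. Then $U$ contains $B$ and all chain constants.

(c) $U$ contains both constants of no wire, and $B\notin U$. Then $U$ contains all chain constants and meets every error. So it contains exactly one constant of each wire, and the constants it omits describe the accepting computation on some solution $S$. For $p\notin S$ we have $[j_p,0]\notin U$, hence $p\in U$ and $g_p\in U$.

In each case the constants just named form an atom by themselves. These atoms are pairwise incomparable, so they are the minimal atoms containing $z$. There are $k$ of type (a), one of type (b), and one of type (c) for each solution. This proves (ii).

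The atom of type (c) for $S$ is disjoint from $S$. Every other atom in the list contains at most one piece, so it is disjoint from some solution. By theorem 1(iii) there are no stray atoms, and the embedding is strongly complete. ∎

Theorem 10 applies to the empty Sudoku grid, with the constants $N_{dij}$ as pieces and the incompatible pairs as $\mathcal N$. Permuting the digits shows that no piece is in all solutions.

It also applies to the empty queens board for $n\ge5$ coprime to $6$. There $\mathcal N$ consists of the opposite pairs, the attacking pairs and the entirely empty rows. The $n$ solutions $(x,\,2x+s \bmod n)$ partition the squares, so again no piece is in all solutions.

The theorem does not give a way to find the solution atoms. The $k+1$ atoms of types (a) and (b) also discriminate $z\not\le B$, and they carry no information about the solutions.

## 8 Notation

$F_C(R^+)$ is the freest semilattice over $C$ that satisfies $R^+$, and $\odot$ is its idempotent operation. A set of constants used inside a duple stands for the idempotent sum of its members. An atom *discriminates* $(a,b)$ if it meets $a$ and is disjoint from $b$. Monotone circuits have conjunctions and disjunctions of fan-in two and may use the constants $0$ and $1$. "Exponential" means at least $2^{n^c}$ for some $c>0$, and "subexponential" means $2^{n^{o(1)}}$.
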